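# Memory vs. Fairness for Rate Allocation in Fading Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\alpha$-fair rate allocation in an $M$-user Gaussian multiple access channel with fixed powers and equal user weights. The fading is i.i.d. over time, with unknown law and known peak SNR. We ask how many bits a policy must carry between slots to guarantee a fixed fraction $p\in(0,1)$ of the optimal long-run $\alpha$-fair mean rate, in the worst case over the law and the peak SNR. Randomness and the slot index are free. The answer is $(1+o(1))\,pM\log_2M$ for proportional fairness ($\alpha=1$), but only $\Theta(M)$ for every other fixed $\alpha\in(0,\infty]$. Between these regimes it is $(1+o(1))\,pM\log_2\min\{M,1/|\alpha-1|\}$ as the minimum grows. The lower bounds also apply to any summary of the queue lengths formed before the current channel state is observed. Finally, the greedy policy, which has no memory, guarantees the fraction $(M!)^{-1/M}$ for $\alpha=1$, and no memoryless policy can guarantee more at all SNRs.

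## I. Introduction

A user of a fading multiple access channel (MAC) who is rarely able to transmit should be favored whenever it can. The current channel state does not reveal which users these are. When the fading statistics are known, optimal allocations follow from the polymatroid structure described by Tse and Hanly [3]. When they are unknown, queue-length based policies [4], [5] approach the optimum by keeping one queue per user.

ParandehGheibi *et al.* [1] pointed out the overhead of global queue-length information and compared the policy of [4] with a greedy policy that uses only the current channel state. The loss of the greedy policy vanishes with the channel variations [2], and in their simulations it outperforms the queue-based policy on short sessions. This leaves open how much of the information in the queues can be discarded.

Later work has studied the time needed to approach the optimum, without restricting memory [6], [7]. The closest memory bounds we know are those of Alon *et al.* [8] for balls and bins with uniformly random choices. As in their work, our converses only use the fact that a policy selects among $2^b$ rules. In online fair division, Aleksandrov and Walsh [9] show that exact optimality can require $\log_2 M!$ advice bits. Cohen and Panigrahi [10] show that one externally supplied parameter per agent gives near-optimal allocations for all monotone homogeneous objectives. These results do not determine the memory needed for a given approximation factor.

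In this paper, we give matching lower and upper bounds on that memory, for equal weights and i.i.d. fading with a known peak SNR. A max-weight scheduler for the MAC needs only the order of the queues, which takes $\log_2M!$ bits. We show that for proportional fairness this information cannot be compressed. To first order in $M$, a fixed fraction $p$ of the optimum requires the fraction $p$ of these bits, and that many suffice. For every other fixed $\alpha$, a bounded number of bits per user suffices. In the worst case over the SNR, this number grows like $p\log_2(1/|\alpha-1|)$ as $\alpha\to1$. The distinction arises even though the optimal rate vector is the same for all $\alpha$.

Section II gives the model. Section III proves the lower bounds, and Section IV constructs policies that meet them. Section V combines these results and treats the greedy policy. Section VI concludes.

## II. System Model

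There are $M\ge2$ users with fixed powers. Let $\boldsymbol H(t)\in[0,\gamma]^M$ be the vector of received SNRs in slot $t$. These vectors are i.i.d. over time, their components may be dependent, and $\Pr(H_i>0)>0$ for all $i$. The peak SNR $\gamma$ is known, but the law of $\boldsymbol H$ is not. We write $\log$ for $\log_2$ and $R(F)=\sum_{i\in F}R_i$.

For a set $F$ of users, let
$$g_{\boldsymbol h}(F)=\tfrac12\ln\Big(1+\sum_{i\in F}h_i\Big),\qquad g(F)=\mathbb E\,g_{\boldsymbol H}(F).$$
The instantaneous and throughput capacity regions are
$$C_g(\boldsymbol h)=\{\boldsymbol R\ge0: R(F)\le g_{\boldsymbol h}(F)\ \forall F\},\qquad C_a=\{\boldsymbol R\ge0: R(F)\le g(F)\ \forall F\}.$$
The mean of any random vector that lies in $C_g(\boldsymbol H)$ belongs to $C_a$.

The $\alpha$-fair utility is $\sum_if_\alpha(R_i)$, where $f_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ and $f_1=\ln$. We measure it in units of rate, through its increasing transform
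$$U_\alpha(\boldsymbol R)=\Big(\frac1M\sum_iR_i^{1-\alpha}\Big)^{1/(1-\alpha)}.$$
Here $U_1$ is the geometric mean and $U_\infty$ is the minimum. Each $U_\alpha$ is continuous, nondecreasing, concave and homogeneous of degree one on $\mathbb R_+^M$.

**Definition 1** [$b$-bit Policy]. A $b$-bit policy has a state $S(t)$ in a set of at most $2^b$ elements, with a fixed initial value. In slot $t$ it allocates
$$\boldsymbol R(t)=\mathcal R_t(S(t),\boldsymbol H(t))\in C_g(\boldsymbol H(t)).$$
It then draws $S(t+1)$ from a distribution determined by $t$, $S(t)$ and $\boldsymbol H(t)$. The policy may depend on $M$, $\alpha$ and $\gamma$, but not on the fading law.

Randomizing the rates would add nothing, since a random rate vector can be replaced by its mean.

**Definition 2** [Efficiency]. Let $\bar{\boldsymbol R}(T)=\frac1T\sum_{t=1}^T\mathbb E\boldsymbol R(t)$. A policy has efficiency $p$ if, for every fading law,
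$$\liminf_{T\to\infty}U_\alpha(\bar{\boldsymbol R}(T))\ge p\max_{\boldsymbol R\in C_a}U_\alpha(\boldsymbol R).$$
We denote by $b^*_\alpha(M,p)$ the least $b$ such that a $b$-bit policy with efficiency $p$ exists for every $\gamma$.

We use two classical facts.

**Lemma 1** (Edmonds [13], Fujishige [14]). *Let $f$ be a nondecreasing submodular function with $f(\emptyset)=0$, and let $P=\{\boldsymbol R\ge0:R(F)\le f(F)\ \forall F\}$.*

*(a) Order the users, and let $F_j$ be the set of users ahead of $j$. The vector $v_j=f(F_j\cup\{j\})-f(F_j)$ lies in $P$. It maximizes $\boldsymbol w\cdot\boldsymbol R$ over $P$ whenever $\boldsymbol w\ge0$ is nonincreasing along the order.*

*(b) There is a vector $\boldsymbol x\in P$, the lexicographically optimal base, such that $x(W)=f(W)$ for every set of the form $W=\{j:x_j\le r\}$.*

Let $\boldsymbol R^*$ be the vector in (b) for $f=g$. It is positive, because $g(\{j\})>0$ for all $j$. The gradient of $\sum_if_\alpha(R_i)$ at $\boldsymbol R^*$ is a nonnegative combination of the indicators of the tight sets in (b). Hence $\boldsymbol R^*$ maximizes $U_\alpha$ for every finite $\alpha$, and in the limit for $\alpha=\infty$ (cf. [15]). Moreover, if $W=\{j:R_j^*<r\}$ and $F\cap W=\emptyset$, then
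$$g(F\cup W)-g(W)\ge R^*(F)\ge r|F|.\tag{1}$$

## III. Lower Bounds on Memory

All fading laws in this section are on-off. The users in a random *on-set* $A$ have SNR $\gamma$, and the others have SNR zero. Put
$$c=\tfrac12\ln(1+\gamma),\qquad \kappa=\frac{\ln(1+M\gamma)}{\ln(1+\gamma)}.$$
Thus $\kappa=O(\log M)$ for fixed $\gamma$, $\kappa\le2$ for $\gamma\ge M$, and $\kappa\to1$ as $\gamma\to\infty$. Let $c\,x_i(S,A)$ be the rate given to user $i$ in state $S$ when the on-set is $A$. The capacity constraints imply
$$0\le x_i\le1,\qquad \sum_ix_i\le\kappa,\qquad x_i=0\ \text{ for } i\notin A.\tag{2}$$

Each proof draws a parameter $\theta$ that selects one of finitely many laws. For any $p'<p$, a policy with efficiency $p$ attains the fraction $p'$ on all of them at a common horizon $T$. Our bounds are continuous in $p'$, so we write $p$ for $p'$ and $\bar{\boldsymbol R}$ for $\bar{\boldsymbol R}(T)$. Expectations include an average over $t\le T$. The information inequalities are proved for fixed $t$. Their conclusions are linear in the expected rates, so they survive this average.

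We use only two properties of the state $S=S(t)$. It takes at most $2^b$ values, and it is independent of $\boldsymbol H(t)$ given $\theta$. We also use Gibbs' inequality: if $\xi$ has law $\pi$ and $q(\cdot\mid y)$ has total mass at most one for every $y$, then
$$I(\xi;Y)\ge\mathbb E\log\frac{q(\xi\mid Y)}{\pi(\xi)}.\tag{3}$$

We begin with proportional fairness. The nested sets in the proof are a familiar hard instance in online allocation; see, e.g., [11], [12].

**Theorem 1.** *Let $\alpha=1$. For all $M$ and $\gamma$, a $b$-bit policy with efficiency $p$ satisfies*
$$b\ge pM\log\frac{pM}{e\kappa(1+\ln M)}.$$
*If $b=0$, then $p\le\kappa\,(M!)^{-1/M}$.*

*Proof.* Let $\theta$ be a uniform permutation of the users, let $A_k=\{\theta_1,\dots,\theta_k\}$, and let $0<\delta\le1/2$. The on-set is $A_k$ with probability $\delta^k$, for $k=1,\dots,M$, and is empty otherwise.

Serving only $\theta_k$ on $A_k$ gives that user the mean rate $c\delta^k$. The policy gives it at most $c\delta^k(\mathbb E[X_k\mid\theta]+2\delta)$, where $X_k=x_{\theta_k}(S,A_k)$. Compare the geometric means and average over $\theta$. By concavity,
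$$p\le\prod_k(\mathbb EX_k+2\delta)^{1/M}\le2\delta+\frac1M\sum_k\mathbb EX_k.\tag{4}$$

Given $\theta_{k+1},\dots,\theta_M$, the set $A_k$ is known and $\theta_k$ is uniform on it. If $b=0$, then (2) gives $\mathbb EX_k\le\kappa/k$, and the second claim follows from (4) as $\delta\to0$.

In general, fix $n>0$. By (2), the function $q(i)=(1+nx_i(S,A_k))/(k+n\kappa)$ has mass at most one on $A_k$. Hence (3) gives
$$I(\theta_k;S\mid\theta_{k+1},\dots,\theta_M)\ge\mathbb E\log(1+nX_k)-\log\Big(1+\frac{n\kappa}k\Big)\ge\log(1+n)\,\mathbb EX_k-\frac{n\kappa}{k}\log e .$$
The left sides sum to $I(\theta;S)\le b$. Using (4) and letting $\delta\to0$, we obtain
$$b\ge pM\log(1+n)-n\kappa(1+\ln M)\log e .$$
Now take $n=pM/(\kappa(1+\ln M))$. ∎

For $\alpha\ne1$ this construction fails, because as $\delta\to0$ a single user dominates the utility. We must use fewer rate scales, with many users on each.

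Let the *levels* $\theta_1,\dots,\theta_M$ be i.i.d. with a positive law $\pi$ on $\{1,\dots,L\}$, and let $0<\rho\le\tau<1$. In each slot, draw fresh independent labels $\omega_1,\dots,\omega_M$, uniform on $[0,1]$, and define
$$A_k=\{j:\theta_j<k,\ \omega_j\le\tau\}\cup\{j:\theta_j=k,\ \omega_j\le\rho\}.\tag{5}$$
For small $\rho$, an occasional user of level $k$ is hidden among many users of lower levels. Put
$$X_{ik}=x_i(S,A_k\cup\{i\}),\qquad X_i=X_{i\theta_i},\qquad \psi(k)=\log\Big(1+\frac{\pi_1+\dots+\pi_{k-1}}{2\pi_k}\Big).$$
The next lemma bounds how well a policy can serve the hidden users.

**Lemma 2.** *Every $b$-bit policy satisfies*
$$\sum_i\mathbb E[\psi(\theta_i)X_i]\le\frac b{1-\tau}+\Big(1+\max_k\psi(k)\Big)\frac{L\kappa}\tau .$$

*Proof.* For $s\in[0,1]$, let $Y_i(s)$ consist of $S$, the labels of all users $j\ne i$, and the levels of those $j\neq i$ with $\omega_j\le s$. Apply the chain rule to $I(\theta;S)$ in order of increasing labels, and average over the labels. Since the levels are independent,
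$$\sum_i\int_0^1I(\theta_i;Y_i(s))\,ds=I(\theta;S)\le b.$$
This is the argument behind the area theorem of coding theory [16]. The integrands are nondecreasing in $s$. Writing $Y_i=Y_i(\tau)$, we conclude that
$$\sum_iI(\theta_i;Y_i)\le\frac b{1-\tau}.\tag{6}$$

Let $Z_i=\sum_{k>\theta_i}X_{ik}$. If $\theta_i<k$, then $i\in A_k$ exactly when $\omega_i\le\tau$, and this event is independent of $(\theta,X_{ik})$. Therefore
$$\tau\,\mathbb E\sum_{i:\theta_i<k}X_{ik}=\mathbb E\sum_{i:\theta_i<k}x_i(S,A_k)\le\kappa .$$
Summing over $k$ gives $\sum_i\mathbb EZ_i\le L\kappa/\tau$.

Each $X_{ik}$ is a function of $Y_i$. Toss $L$ independent coins, the $k$-th showing heads with probability $X_{ik}$. Let $\hat\theta_i$ be the largest index showing heads, or $1$ if there is none. Given $\theta$ and $Y_i$,
$$\Pr(\hat\theta_i>\theta_i)\le Z_i,\qquad \Pr(\hat\theta_i=\theta_i)\ge X_i-Z_i.$$
Form $q(\cdot\mid\hat\theta_i)$ from $\pi$ by moving half the mass of each level below $\hat\theta_i$ to $\hat\theta_i$. Then $\log(q/\pi)$ equals $-1$ below $\hat\theta_i$, equals $\psi(\hat\theta_i)$ at $\hat\theta_i$, and vanishes above it. By data processing and (3),
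$$I(\theta_i;Y_i)\ge\mathbb E[\psi(\theta_i)X_i]-\Big(1+\max_k\psi(k)\Big)\mathbb EZ_i.$$
Sum over $i$ and use (6). ∎

**Theorem 2.** *Fix $p\in(0,1)$, and let $\Lambda=\min\{M,1/|\alpha-1|\}$. If $\gamma\ge M$, then a $b$-bit policy with efficiency $p$ satisfies $b\ge(1-o(1))\,pM\log\Lambda$ as $\Lambda\to\infty$.*

*Proof.* Fix $\epsilon\in(0,1/4)$. Let $\pi$ be uniform, and choose
$$L=\lfloor\Lambda/\ln^2\Lambda\rfloor,\qquad \tau=\epsilon,\qquad\rho=\epsilon/M,\qquad\delta=\epsilon^2p/(2L).$$
With probability $\delta^k$, for $k=1,\dots,L$, the on-set is the set $A_k$ of (5). Otherwise it is empty.

Suppose user $i$ is served at rate $c$ whenever $k=\theta_i$ and $i$ is the only user of level $k$ in $A_k$. Since $(1-\rho)^{M-1}\ge1-\epsilon$, this shows that the vector $r_i=c\,\delta^{\theta_i}\rho(1-\epsilon)$ lies in $C_a$. The policy achieves
$$\bar R_i=c\,\delta^{\theta_i}\rho\,\mathbb E[X_i\mid\theta]+c\sum_{k>\theta_i}\delta^k\,\mathbb E[x_i(S,A_k)\mid\theta].$$
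Let $y_i=\bar R_i/r_i$. By (2) and $\kappa\le2$,
$$(1-\epsilon)\sum_iy_i\le\sum_i\mathbb E[X_i\mid\theta]+\frac{L\delta\kappa}\rho\le\sum_i\mathbb E[X_i\mid\theta]+\epsilon pM.$$

Concavity and homogeneity give $U_\alpha(\bar{\boldsymbol R})\le\nabla U_\alpha(\boldsymbol r)\cdot\bar{\boldsymbol R}$. Consequently,
$$p\le\frac{U_\alpha(\bar{\boldsymbol R})}{U_\alpha(\boldsymbol r)}\le\frac{\sum_ir_i^{1-\alpha}y_i}{\sum_ir_i^{1-\alpha}}\le\delta^{-L|\alpha-1|}\,\frac1M\sum_iy_i.$$
The factor $\delta^{-L|\alpha-1|}$ tends to one, because $L|\alpha-1|\le1/\ln^2\Lambda$ and $\ln(1/\delta)=O(\ln\Lambda)$. Hence $\sum_i\mathbb EX_i\ge(1-2\epsilon-o(1))pM$.

Here $\psi(k)=\log((k+1)/2)$. Since $X_i\le1$ and $\Pr(\theta_i\le\epsilon pL)\le\epsilon p$, Lemma 2 yields
$$(1-3\epsilon-o(1))\,pM\log\frac{\epsilon pL}2\le\frac b{1-\epsilon}+\frac{2L(1+\log L)}\epsilon .$$
The last term is $o(M)$, and $\log(\epsilon pL/2)=(1-o(1))\log\Lambda$. The claim follows because $\epsilon$ is arbitrary. ∎

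With two levels, the same lemma applies to users that fade independently.

**Theorem 3.** *For each $\alpha\in(0,\infty]\setminus\{1\}$ there is $\lambda_\alpha>0$ with the following property. Suppose a $b$-bit policy has efficiency $p$ on all laws in which the users are on independently, each with probability $1/2$ or $1/(2M)$. Then, for all $M$ and $\gamma$,*
$$b\ge\begin{cases}\lambda_\alpha\, pM-4\kappa,&\alpha>1,\\ \lambda_\alpha\,\kappa\,(p/\kappa)^{1/\alpha}M-4\kappa,&\alpha<1.\end{cases}$$
*For $\alpha>1$ one can take $\lambda_\alpha=(1-1/\alpha)/32$.*

*Proof.* Take $L=2$, $\pi_1=\sigma\le1/2$, $\tau=1/2$ and $\rho=1/(2M)$. Let the on-set always be $A_2$.

Serving a user whenever it is the only one with label at most $\rho$ gives everyone a rate of at least $c/(4M)$. Thus $y_i=4M\bar R_i/c$ satisfies $U_\alpha(\boldsymbol y)\ge p$. For a user of level 2, we have $y_i=2\mathbb E[X_i\mid\theta]$.

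Let $\phi$ be the fraction of users of level 2, and let $Y=\frac1M\sum_{i:\theta_i=2}y_i$. Since $\psi(1)=0$ and $\sigma/2\le\psi(2)\le1$, Lemma 2 gives
$$b\ge\tfrac18\,\sigma M\,\mathbb EY-4\kappa.\tag{7}$$

Suppose $\alpha>1$. Dropping the users of level 1 from $U_\alpha$ and applying Jensen's inequality to the rest gives $Y\ge p\,\phi^{1/(1-1/\alpha)}$. This also holds for $\alpha=\infty$. Take $\sigma=(1-1/\alpha)/2$. The inequalities of Jensen and Bernoulli give
$$\mathbb EY\ge p(1-\sigma)^{1/(1-1/\alpha)}\ge p/2,$$
and (7) proves the claim.

Suppose $\alpha<1$, and put $\beta=1-\alpha$. By (2), $\frac1M\sum_iy_i\le4\kappa$. Hölder's inequality on each level gives $p^\beta\le Y^\beta+(1-\phi)^\alpha(4\kappa)^\beta$. By Jensen's inequality,
$$p^\beta\le(\mathbb EY)^\beta+\sigma^\alpha(4\kappa)^\beta.$$
Take $\sigma=2^{-1/\alpha}(p/(4\kappa))^{\beta/\alpha}$. Then $\mathbb EY\ge2^{-1/\beta}p$, and (7) again proves the claim. ∎

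## IV. Finite-Memory Rate Allocation Policies

We present two policies. In both, the state determines an order of the users, with ties broken by index. The rates are given by Lemma 1(a) for this order and $f=g_{\boldsymbol H(t)}$. Given the state, the expected rate vector is therefore the vector $\boldsymbol v$ of Lemma 1(a) for $f=g$.

To avoid storing real numbers, a policy *marks* at most one user in each slot. User $j$ is marked with probability $R_j(t)/\Gamma$, where $\Gamma=\frac12\ln(1+M\gamma)$. Given the state, this probability is $v_j/\Gamma$. Throughout this section, $\epsilon\in(0,1)$.

The first policy counts marks and shortens large gaps between the counts. A similar device is used to bound counters in distributed computing [17]. Its analysis uses a truncated form of the exponential potential of the multiplicative weights method [18].

**Definition 3** [List Policy]. Let $K=\lceil\epsilon^{-1}\ln(2M/\epsilon)\rceil$. The state is an integer vector $\boldsymbol z$, initially zero, stored up to a common additive constant. Users are ordered by increasing $z_j$. The counter of the marked user is increased by one. If two consecutive values in the sorted list then differ by $K+1$, all counters above that gap are decreased by one.

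**Theorem 4.** *The list policy has at most $M!\,(K+1)^M$ states. For every fading law and every user $i$,*
$$\liminf_{T\to\infty}\bar R_i(T)\ge(1-\epsilon)R_i^*.$$
*In particular, it has efficiency $1-\epsilon$ for all $\alpha$ simultaneously.*

*Proof.* An increment enlarges at most one gap, by one. All gaps are thus at most $K$ at the end of each slot, which gives the number of states.

Fix $i$, and let $r=R_i^*$. Let $F=\{j:R_j^*\ge r\}$, and let $W$ be its complement. Define
$$\mu=\min_{j\in F}z_j,\qquad\Phi=\sum_{j\in F}e^{-\epsilon\min\{z_j,\,\mu+K\}},\qquad V=\epsilon z_i+\ln\Phi .$$
The Lyapunov function $V$ depends only on differences between counters in $F$, so it is bounded.

Put $w_j=e^{-\epsilon z_j}/\Phi$ if $j\in F$ and $z_j<\mu+K$, and $w_j=0$ otherwise. Since $\Phi\ge e^{-\epsilon\mu}$,
$$\sum_jw_j\ge1-Me^{-\epsilon K}\ge1-\epsilon/2.$$

Suppose $z_j$ is incremented. Then $\mu$ does not decrease, so no term of $\Phi$ increases. If $w_j>0$, the $j$-th term is multiplied by $e^{-\epsilon}$. The change in $V$ is therefore at most
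$$\epsilon\,\mathbf 1\{j=i\}-(1-e^{-\epsilon})w_j.$$

Shortening a gap cannot increase $V$. If all of $F$ lies on one side of the gap, then $V$ is unchanged. Otherwise $\mu$ lies below the gap, and the members of $F$ above it remain at or above $\mu+K$. In that case $\Phi$ is unchanged and $z_i$ does not increase.

Next, let $F'$ be an initial segment of $F$ in the current order. By submodularity, moving all of $W$ to the front of the order cannot increase $v_j$ for any $j\in F$. Hence (1) gives
$$v(F')\ge g(F'\cup W)-g(W)\ge r|F'|.$$
The weights $w_j$ are nonincreasing along $F$, so summation by parts gives $\sum_jw_jv_j\ge r\sum_jw_j$. Using $1-e^{-\epsilon}\ge\epsilon(1-\epsilon/2)$, we obtain the drift bound
$$\mathbb E[V(t+1)-V(t)\mid\boldsymbol z(t)]\le\frac\epsilon\Gamma\Big(v_i-(1-\epsilon/2)^2r\Big).$$
Take expectations, sum over $t\le T$ and divide by $T$. The claim follows because $V$ is bounded. ∎

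For $\alpha\ne1$ we can avoid storing a full order. The second policy imitates the congestion controller of [4], which feeds a queue at a rate proportional to its length raised to the power $-1/\alpha$. We store the queue lengths on a logarithmic scale, and we feed them only to keep a certain power sum nearly constant.

**Definition 4** [Closed-Queue Policy]. For $\alpha\in(0,\infty]\setminus\{1\}$, let
$$a=1-\frac1\alpha,\qquad\eta=\frac\epsilon{4+3/\alpha},\qquad\xi=\eta|a|,\qquad K'=1+\Big\lceil\frac1\xi\ln\frac2\xi\Big\rceil .$$
The state is a vector $\boldsymbol z$ of nonnegative integers, all initially equal to $K'$. Users are ordered by decreasing weight $w_j=e^{\xi z_j/a}$. Let $N=(\sum_jw_j^a)^{1/a}$, and let $N_0$ be its initial value.

*Lowering* user $j$ multiplies $w_j$ by $e^{-\eta}$, and *raising* it multiplies $w_j$ by $e^{\eta}$. Each move changes $z_j$ by one. A move that would make $z_j$ negative is void.

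In each slot the marked user, if any, is lowered. Then, as long as $N<N_0$, a user $j$ is drawn with probability proportional to $w_j^{-1/\alpha}$ and raised.

**Theorem 5.** *The closed-queue policy has at most $(e(K'+2))^M$ states and has efficiency $1-\epsilon$.*

*Proof.* The function $N$ is increasing and homogeneous in $\boldsymbol w$, so one move changes it by a factor of at most $e^\eta$. Hence $e^{-\eta}N_0\le N\le e^\eta N_0$ at all times, including within a slot. Equivalently,
$$Me^{\xi(K'-1)}\le\sum_je^{\xi z_j}\le Me^{\xi(K'+1)}.\tag{8}$$
By Jensen's inequality, $\sum_jz_j\le M(K'+1)$. The number of states is thus at most $\binom{M(K'+2)}M\le(e(K'+2))^M$.

The raising loop has bounded expected length. Indeed, its non-void steps change $\sum_jz_j$ monotonically. Void steps occur only for $\alpha<1$, and in that case $N<N_0$ implies that some $z_j$ is positive.

Let $J^-$ and $J^+$ be the sets of users whose lowering and raising, respectively, are not void. Both contain every user with $z_j>0$. The set $J^+$ contains all users if $\alpha>1$, and $J^-$ contains all users if $\alpha<1$.

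By (8), the users with $z_j=0$ contribute at most a fraction $\xi/2$ of $\sum_jw_j^a$. Since $\xi\le1$, we have $1-\xi/2\ge e^{-\xi}$. It follows that
$$N_\pm:=\Big(\sum_{j\in J^\pm}w_j^a\Big)^{1/a}\in[e^{-2\eta}N_0,\ e^{2\eta}N_0].$$

Let $u(\boldsymbol R)=(\sum_jR_j^{1-\alpha})^{1/(1-\alpha)}$, with $u=\min$ for $\alpha=\infty$. This is a constant multiple of $U_\alpha$. Define $d_j(\boldsymbol z)=w_j^{-1/\alpha}\mathbf 1\{j\in J^+\}$. In every state,
$$u(\boldsymbol d)=N_+^{-1/\alpha}\ge e^{-2\eta/\alpha}N_0^{-1/\alpha},\qquad \boldsymbol w\cdot\boldsymbol d\le e^\xi N_0^a,\tag{9}$$
and
$$\sum_{j\in J^-}w_jv_j\ge\sum_{j\in J^-}w_jR_j^*\ge N_-\,u(\boldsymbol R^*)\ge e^{-2\eta}N_0\,u(\boldsymbol R^*).\tag{10}$$
The first step in (10) is Lemma 1(a), which applies because any users outside $J^-$ come last in the order. The second is the reverse Hölder inequality for the conjugate exponents $a$ and $1-\alpha$. It is immediate for $\alpha=\infty$.

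Let $n_T(\boldsymbol z)$ be the expected number of draws made from state $\boldsymbol z$ in the first $T$ slots, and put
$$\nu(\boldsymbol z)=\frac{\Gamma\,n_T(\boldsymbol z)}{T\sum_jw_j^{-1/\alpha}}.$$
The expected number of non-void raises of user $j$ from $\boldsymbol z$ is then $T\nu(\boldsymbol z)d_j(\boldsymbol z)/\Gamma$.

We now write two balance relations. First, $z_j$ is bounded, so the non-void raises of $j$ outnumber its marks by at most a constant. Thus
$$\bar R_j(T)\ge\sum_{\boldsymbol z}\nu(\boldsymbol z)d_j(\boldsymbol z)-O(1/T).\tag{11}$$
Second, $\sum_jw_j$ is bounded, so raises add as much to it as lowerings remove, up to a constant. By (9) and (10),
$$(e^\eta-1)\,e^\xi N_0^a\sum_{\boldsymbol z}\nu(\boldsymbol z)\ge(1-e^{-\eta})\,e^{-2\eta}N_0\,u(\boldsymbol R^*)-O(1/T).$$
That is,
$$\sum_{\boldsymbol z}\nu(\boldsymbol z)\ge e^{-3\eta-\xi}N_0^{1/\alpha}\,u(\boldsymbol R^*)-O(1/T).\tag{12}$$

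Concavity and homogeneity give $u(\sum\nu\boldsymbol d)\ge\sum\nu\,u(\boldsymbol d)$. Combining (9), (11) and (12), and using the uniform continuity of $u$ on bounded sets, we obtain
$$\liminf_{T\to\infty}u(\bar{\boldsymbol R}(T))\ge e^{-3\eta-\xi-2\eta/\alpha}\,u(\boldsymbol R^*)\ge e^{-\epsilon}u(\boldsymbol R^*).$$
The last step uses $\xi\le\eta(1+1/\alpha)$. ∎

Smaller efficiencies are obtained by serving only $m$ users at a time. This is the only construction that uses the slot index.

**Lemma 3.** *For $2\le m\le M$, we have $b_\alpha^*(M,pm/M)\le b_\alpha^*(m,p)$.*

*Proof.* Consider the $M$ cyclic intervals $G$ of $m$ users. In round $k$, devote $k$ slots to each interval. During these slots, run an $m$-user policy of efficiency $p$ on $G$ from its initial state, and give the other users rate zero. The slot index determines the current interval, so no extra memory is needed.

Let $\boldsymbol R^{G}$ be the mean rate vector during the slots of $G$ in round $k$, and fix $p'<p$. The restriction $\boldsymbol R^*_G$ of $\boldsymbol R^*$ is feasible for the users in $G$. Hence $U_\alpha(\boldsymbol R^G)\ge p'U_\alpha(\boldsymbol R_G^*)$ for all $G$ once $k$ is large.

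Put $\tilde R_i=\frac1m\sum_{G\ni i}R_i^G$. For finite $\alpha$, concavity gives
$$\sum_if_\alpha(\tilde R_i)\ge\frac1m\sum_G\sum_{i\in G}f_\alpha(p'R_i^*)=\sum_if_\alpha(p'R_i^*).$$
So $U_\alpha(\tilde{\boldsymbol R})\ge p'U_\alpha(\boldsymbol R^*)$, which is also clear for $\alpha=\infty$. The mean rate vector of the round is $(m/M)\tilde{\boldsymbol R}$. Now average over rounds, using concavity. The initial rounds and the last incomplete round occupy a vanishing fraction of the time. ∎

## V. Optimal Tradeoff and Discussion

The bounds of Sections III and IV match in the following regimes.

**Theorem 6.** *Fix $p_0<1$.*

*(a) For fixed $p\in(0,1)$, as $\Lambda=\min\{M,1/|\alpha-1|\}\to\infty$,*
$$b_\alpha^*(M,p)=(1+o(1))\,pM\log\Lambda .$$

*(b) If $M\to\infty$ with $p\le p_0$ and $\log(pM)/\log\log M\to\infty$, then*
$$b_1^*(M,p)=(1+o(1))\,pM\log(pM).$$
*The same expression gives the least memory at any fixed peak SNR $\gamma>0$.*

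*(c) For fixed $\alpha\in(0,\infty]\setminus\{1\}$ and fixed $p\in(0,1)$, we have $b_\alpha^*(M,p)=\Theta(M)$. For fixed $\alpha>1$, we have $b_\alpha^*(M,p)=\Theta(pM)$ uniformly over $16/(\lambda_\alpha M)\le p\le p_0$.*

*Proof.* The lower bounds follow from Theorems 2, 1 and 3, respectively. In (a) and (c) we take $\gamma=M$, so that $\kappa\le2$.

For the upper bounds, fix a small $\epsilon$ with $p\le1-\epsilon$, and let $m=\lceil pM/(1-\epsilon)\rceil\le M$. By Lemma 3, $b^*_\alpha(M,p)\le b^*_\alpha(m,1-\epsilon)$. Theorem 4 bounds the right side by
$$m\log m+O_\epsilon(m\log\log m).$$
For $\alpha\ne1$, Theorem 5 bounds it by
$$m\log(e(K'+2)).$$
The second bound is $O(m)$ for fixed $\alpha$, which proves (c). Since $\xi=\epsilon|\alpha-1|/(4\alpha+3)$, it is $(1+o(1))\,m\log(1/|\alpha-1|)$ as $\alpha\to1$. Use the smaller of the two bounds for (a) and the first bound for (b), and then let $\epsilon\to0$. ∎

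We finally return to the greedy policy of [1]. In each slot it maximizes the utility of the users with nonzero gain over $C_g(\boldsymbol H(t))$. For finite $\alpha$, it therefore selects the vector of Lemma 1(b) for $f=g_{\boldsymbol H(t)}$.

The constant in the next theorem is known as the optimal ratio for adversarial online Nash welfare with binary values [11], [12]. The theorem shows that on the MAC it is attained without any record of past service.

**Theorem 7.** *For $\alpha=1$, the greedy policy has efficiency $(M!)^{-1/M}$ at every $\gamma$. No larger efficiency can be guaranteed for all $\gamma$ by policies with $b=0$.*

*Proof.* The second claim follows from Theorem 1 as $\gamma\to\infty$.

For the first, let $r$ be a value taken by the coordinates of $\boldsymbol R^*$. Put $W=\{j:R_j^*<r\}$ and $n=M-|W|$. Let $F$ be a nonempty subset of the block $\{j:R_j^*=r\}$.

In channel state $\boldsymbol h$, let $\boldsymbol x$ be the greedy allocation. The set $W'=\{j:x_j\le\max_{i\in F}x_i\}$ contains $F$ and is tight for $g_{\boldsymbol h}$. By monotonicity and submodularity,
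$$g_{\boldsymbol h}(F\cup W)-g_{\boldsymbol h}(W)\le g_{\boldsymbol h}(W')-g_{\boldsymbol h}(W'\cap W)\le x(W'\setminus W)\le(n-|F|+1)\,x(F).$$
Taking expectations and using (1), we get $r|F|\le(n-|F|+1)\bar R(F)$.

Let $F$ consist of the $k$ users of the block with the smallest mean greedy rates. It follows that the $k$-th smallest of these rates is at least $r/(n-k+1)$. Over all blocks and all $k$, the denominators run through $1,\dots,M$ exactly once. Hence $\prod_i\bar R_i\ge\prod_iR_i^*/M!$. ∎

These results limit how far the approach of [1] can be improved. Take $\alpha=2$, the value used in its simulations, with equal weights. By Theorem 3, every policy based only on the current channel state has efficiency at most $256\kappa/M$, even when the users fade independently.

The lower bounds also cover queue-length information. They allow $S(t)$ to be computed from the entire past and from the true fading law, provided it is formed before $\boldsymbol H(t)$ is observed. A $b$-bit summary of the queues is therefore subject to the same bounds as $b$ bits of memory. For proportional fairness, Theorem 6(b) shows that no summary does better, to first order, than keeping about $pM$ users in order and ignoring the rest.

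Our guarantees concern long-run rates, and we make no claim about convergence time. The laws in Theorems 1 and 2 have dependent users and very rare states. We do not know whether proportional fairness needs superlinear memory when the users fade independently.

## VI. Conclusion

We determined the worst-case memory needed to attain a fixed fraction $p$ of the $\alpha$-fair optimum in a Gaussian MAC with equal weights, known peak SNR and unknown i.i.d. fading. Proportional fairness is the only fixed $\alpha\in(0,\infty]$ for which the memory per user is unbounded. It requires $(1+o(1))\,p\log M$ bits per user, which a priority list with bounded gaps attains. For every other fixed $\alpha$, a constant number of bits per user is necessary and sufficient. Without memory, the greedy policy is worst-case optimal for proportional fairness, and its efficiency is asymptotically $e/M$.
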